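\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Su}{\mathbb{S}}
\newcommand{\checks}{\stackrel{?}{=}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{Folding Wiedemann's Krylov sequence: a short proof of an essentially
linear interactive certificate over any field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An interactive certificate lets a Verifier check a result much faster than he
could compute it. Dumas, Kaltofen and Thom\'e gave one for the first $2n+1$
terms of the Krylov sequence $(U^TA^iV_0)_i$ of an $n\times n$ matrix $A$. It is
checked with $O(\log n)$ matrix-vector products and $O(n\log^2n)$ other field
operations, and it is assembled from three recursive protocols.

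We prove their theorem with a single loop. The correct pieces of a Krylov
sequence form a vector space, so that, as in Pietrzak's halving protocol, two
halves can be replaced by a random linear combination of them. Over any field,
and with error probability at most $1/2$, the Verifier needs $O(\log\log n)$
matrix-vector products and $O(n\log n\,(\log\log n)^2)$ other operations. If the
field has at least $\log_2(4n)$ elements, two products and $O(n\log n)$
operations suffice. For large $n$, the Prover spends at most three times the
usual cost of the sequence.
\end{abstract}

\section{Introduction}
Let $A\in\F^{n\times n}$ be a matrix that can be applied to a vector in at most
$\mu$ field operations, with $\mu>n$. The case of interest is that of sparse or
structured matrices, where $\mu=n^{1+o(1)}$. The expensive part of Wiedemann's
algorithm~\cite{Wie86} is then the computation of about $2n$ terms
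$U^TA^iV_0$, and we want to check these terms in essentially linear time.

Our argument rests on one remark. The statement ``starting from $v$, one reads
the terms $\sigma$ and arrives at $w$'' is \emph{linear} in $(v,\sigma,w)$. A
midpoint $m$ cuts it into two statements of the same kind,
$(v,\sigma',m)$ and $(m,\sigma'',w)$, and a random $r$ merges these into
\[ (v+rm,\ \sigma'+r\sigma'',\ m+rw). \]
The length has been halved. If the first statement was false, the new one is
true for at most one value of $r$. After logarithmically many rounds, only one
matrix-vector product is left to check.

We use the vocabulary of~\cite{DK14,DKT15}. A \emph{Prover}, Peggy, commits to a
result and then answers random challenges from a \emph{Verifier}, Victor. The
certificate is \emph{perfectly complete} if Victor always accepts when Peggy is
honest. It has \emph{error} at most $\varepsilon$ if, whatever her strategy and
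her computing power, he accepts a wrong result with probability at most
$\varepsilon$. Its \emph{size} is the number of field elements exchanged, the
input and the result excepted.

Two certificates are closest to ours. That of Dumas, Kaltofen and
Thom\'e~\cite[Theorem~4]{DKT15} is the one whose bounds we reprove. It also cuts
the sequence in two, but it tests the halves against left projections, which
must themselves be certified. This calls for a recursive protocol for powers of
$A$ and $A^T$, and for two mutually recursive protocols, for sequences and for
linear combinations. Later, the same authors and Villard~\cite{DKTV16} certified
the minimal generator of the sequence in time $\mu+O(n)$, when the field has
$\Omega(n)$ elements. Over such fields their Verifier is faster than ours. Their
proof uses the generating function, the resolvent of $A$, a coprimality
certificate and a discussion of singular shifts, and small fields have to be
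extended. Our proof, in Section~\ref{sec:fold}, uses only the fact that a line
not contained in a subspace meets it at most once. It involves no transposed
matrix, no polynomial and no field extension.

The technique is borrowed. Testing a random linear combination goes back to
Freivalds~\cite{Fre79}. Sending a midpoint and merging the two halves is
Pietrzak's protocol for repeated squaring in a group~\cite{Pie19}. Carrying
several statements at once, and mixing their halves so that challenges in
$\{0,1\}$ suffice, is due to Block, Holmgren, Rosen, Rothblum and
Soni~\cite{BHRRS21}. The initial checkpoints come from~\cite{DKT15}. What we add
is that the projected terms can be folded along with the endpoints, and that this
alone yields the reduction {\sc Sequence}$\prec${\sc MatVecMult}
of~\cite{DKT15}. To our knowledge this has not been observed before.

As in~\cite{DKT15}, costs are numbers of operations in $\F$, while equality
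tests and random samples are free. Challenges are drawn from a finite set
$\Su\subseteq\F$ with $|\Su|\ge2$, for instance $\{0,1\}$.

Section~\ref{sec:krylov} recalls the bounds to be reached, and
Section~\ref{sec:fold} contains the whole proof. Section~\ref{sec:tiny} is an
independent complement on the size of the certificate in very small fields.
Section~\ref{sec:applis} points to the applications.

\section{Wiedemann's Krylov sequence}\label{sec:krylov}
\begin{definition}
The \emph{Krylov sequence} of $A\in\F^{n\times n}$ and $U,V_0\in\F^n$ has terms
$s[i]=U^TV_i$, where $V_i=A^iV_0$ and $i\ge0$.
\end{definition}

Each term costs $\mu+2n$ operations, so the reference cost, that of $2n$ terms,
is
\[ W(n)=2n\mu+4n^2. \]
The first two rows of Table~\ref{tab:recap} are the two variants
of~\cite[Theorem~4]{DKT15}. The other rows are proved here, with error at most
$1/|\Su|$, the value used in the lemmas of~\cite{DKT15}.

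\begin{table}[htb]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l||c|c|c|}
\hline
Certificate & Verifier & Size & Prover\\
\hline
\cite{DKT15}, first variant & $\frac12\mu\log_2^2n+4n\log_2^2n$ &
  $\frac32n\log_2^2n$ & $5W(n)$\\
\cite{DKT15}, second variant & $\mu\log_2n+6n\log_2^2n$ & $2n\log_2^2n$ &
  $7W(n)$\\
\hline
\S\ref{sec:fold}, any field & $k\mu+4k^2n\log_2n$ & $kn\log_2n$ & $3W(n)$\\
\S\ref{sec:fold}, $|\F|\ge\lambda$ & $2\mu+16n\log_2n$ & $2n\log_2n$ &
  $3W(n)$\\
\S\ref{sec:tiny}, $|\F|<\lambda$ & $\mu\log_2n+2n\log_2^2n$ & $n\log_2n$ &
  $2W(n)$\\
\hline
\end{tabular}
\caption{Dominant terms of the cost bounds for $s[0],\dots,s[2n]$. Here
$\lambda=\log_2(4n)$ and $k<2+\log_2\lambda$.}\label{tab:recap}
\end{table}

The wording of~\cite[Theorem~4]{DKT15} announces a size $O(n\log n)$, whereas its
table and its proof count $n\log^2n$. Section~\ref{sec:fold} improves on that
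table over every field. It also has size $O(n\log n)$ when $|\F|\ge\lambda$, and
exceeds this by a factor $O(\log\log n)$ otherwise. Section~\ref{sec:tiny}
removes that factor, so the announced size is obtained over every field as well.

\section{A certificate by folding}\label{sec:fold}
\subsection{A halving interactive protocol}
\begin{definition}
A \emph{segment} of length $\ell$ is a vector
$c=(v,\sigma,w)\in\F^n\times\F^\ell\times\F^n$. It is \emph{valid} if
\[ w=A^\ell v\qquad\text{and}\qquad
   \sigma[i]=U^TA^iv\quad\text{for }0\le i<\ell. \]
\end{definition}

These equations are linear in $c$, so \emph{the valid segments of a given length
form a subspace}. Now let $c=(v,\sigma,w)$ have length $2\ell$, and let $\sigma'$
and $\sigma''$ be the first and the last $\ell$ entries of $\sigma$. Any vector
$m\in\F^n$ cuts $c$ into two \emph{halves} of length $\ell$,
\[ L=(v,\sigma',m)\qquad\text{and}\qquad H=(m,\sigma'',w). \]

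\begin{lemma}\label{lem:cut}
Both halves are valid if and only if $c$ is valid and $m=A^\ell v$.
\end{lemma}
\begin{proof}
One of the equations of $L$ is $m=A^\ell v$. Substituting it into the other
equations of $L$ and $H$ gives exactly the equations of $c$.
\end{proof}

To certify $s[0],\dots,s[\delta]$, we carry $k$ segments at a time, for a
parameter $1\le k\le\delta$. The case $k=1$ is the one sketched in the
introduction, and larger values lower the error. Let $t\ge1$ be the least integer
such that $N=k2^t$ exceeds $\delta$. Then
\[ \delta<N\le2\delta\qquad\text{and}\qquad t\le\log_2(2\delta). \]
The formulas for Peggy's messages below are those of an honest Prover. Victor
works with whatever he receives.

\begin{enumerate}
\item \textbf{Commitment.} Peggy sends $s[0],\dots,s[N-1]$ and the checkpoints
  $C_j=V_{j2^t}$ for $j=1..k$. With $C_0=V_0$, Victor forms the $k$ segments
  \[ c_j=\bigl(C_{j-1},\ (s[(j-1)2^t+i])_{0\le i<2^t},\ C_j\bigr). \]
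\item \textbf{Folding.} For $\ell=2^{t-1},\dots,2,1$, the current segments
  $c_j=(v_j,\sigma_j,w_j)$ having length $2\ell$:
  \begin{enumerate}
  \item Peggy sends $m_j=A^\ell v_j$, which cuts $c_j$ into $L_j$ and $H_j$, for
    $j=1..k$;
  \item Victor then samples $R=(r_{ij})\in\Su^{k\times k}$ uniformly, sends it,
    and sets
    \[ c_j\leftarrow L_j+\sum_{i=1}^kr_{ij}H_i\qquad\text{for }j=1..k. \]
  \end{enumerate}
\item \textbf{Verification.} The segments now have length $1$. Victor accepts if
  they are valid, that is, he checks $w_j\checks Av_j$ and
  $\sigma_j[0]\checks U^Tv_j$ for $j=1..k$.
\end{enumerate}

\begin{lemma}\label{lem:complete}
This protocol is perfectly complete.
\end{lemma}
\begin{proof}
An honest commitment gives valid segments. In each round their halves are valid
by Lemma~\ref{lem:cut}, and so are the linear combinations of these halves.
\end{proof}

\subsection{Verifier and Prover complexity}
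\begin{theorem}\label{thm:cost}
The costs of the protocol are at most
\[
\begin{array}{ll}
k(\mu+2n+4\delta)+4k^2nt & \text{for the Verifier,}\\
\delta+kn+k(n+k)t & \text{for the size,}\\
3\delta\mu+4\delta n+2k^2nt & \text{for the Prover.}
\end{array}
\]
\end{theorem}
\begin{proof}
A round costs Victor $2k^2(2n+\ell)$ operations. The values of $\ell$ sum to less
than $N/k\le2\delta/k$, so all rounds cost at most $4k^2nt+4k\delta$. The last
step costs $k(\mu+2n)$.

The exchanges are fewer than $\delta$ surplus terms, $k$ checkpoints, and in each
round $k$ vectors and $k^2$ scalars.

Peggy's commitment costs $N(\mu+2n)\le2\delta(\mu+2n)$, and she meets the
midpoints of the first round on the way. The later midpoints cost
$k(2^{t-1}-1)\mu\le\delta\mu$. She only needs to keep track of the starting
vectors, $v_j\leftarrow v_j+\sum_ir_{ij}m_i$, at a cost of $2k^2n$ per round.
\end{proof}

\subsection{Soundness}
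\begin{theorem}\label{thm:sound}
If the commitment contains a wrong term or a wrong checkpoint, then Victor
accepts with probability at most $t/|\Su|^k$.
\end{theorem}
\begin{proof}
If all initial segments were valid, then, by induction on $j$ from $C_0=V_0$, all
checkpoints and all terms would be right. So some segment is invalid at the
start, whereas Victor accepts only if all are valid at the end. As there are $t$
rounds, it suffices to show that a round that begins with an invalid segment ends
with none with probability at most $|\Su|^{-k}$.

Fix the midpoints sent in such a round. By Lemma~\ref{lem:cut}, some half is
invalid. If all the $H_i$ are valid, then some $L_j$ is not, and the new $c_j$ is
invalid for every $R$. Otherwise choose an invalid $H_i$, and fix the entries of
$R$ outside row $i$. For each $j$, at most one value of $r_{ij}$ makes the new
$c_j$ valid, since the difference of two such segments would be a valid nonzero
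multiple of $H_i$. Thus at most one of the $|\Su|^k$ choices of row $i$ makes all
the new segments valid.
\end{proof}

\subsection{An essentially linear Verifier over any field}
\begin{theorem}[{cf.~\cite[Theorem~4]{DKT15}}]\label{thm:main}
Let $\F$ be any field and $\Su\subseteq\F$ a finite set with $|\Su|\ge2$. Let
$U,V_0\in\F^n$, and let $A\in\F^{n\times n}$ have matrix-vector cost at most
$\mu$, with $\mu>n$. Put $\lambda=\log_2(4n)$ and
$k=1+\lceil\log_{|\Su|}\lambda\rceil$. Then $s[0],\dots,s[2n]$ have a perfectly
complete interactive certificate with error at most $1/|\Su|$, of size
$kn\log_2n+O(kn)$, verifiable in time
\[ k\mu+4k^2n\log_2n+O(k^2n). \]
For large $n$ the Prover's cost is at most $3W(n)$. If $|\F|\ge\lambda$, the same
holds with $k=2$.
\end{theorem}
\begin{proof}
Take $\delta=2n$, so that $k\le\delta$ and $t\le\lambda=\log_2n+2$. Completeness
is Lemma~\ref{lem:complete}. Since $|\Su|^{k-1}\ge\lambda\ge t$,
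Theorem~\ref{thm:sound} bounds the error by $1/|\Su|$. The costs are those of
Theorem~\ref{thm:cost}; the Prover's is $6n\mu+8n^2+2k^2nt$, which is at most
$3W(n)$ as soon as $k^2t\le2n$. If $|\F|\ge\lambda$, enlarge $\Su$ if necessary
to have at least $\lambda$ elements; then $k=2$.
\end{proof}

As $k=O(\log\log n)$, all three costs are, for large $n$, below those of both
variants of~\cite{DKT15}. One may also take $k=1$: Victor then performs a single
matrix-vector product, and the error is at most $\lambda/|\Su|$. Any prescribed
error can be reached by increasing $k$ or by repeating the protocol.

\section{A three steps certificate for very small fields}\label{sec:tiny}
Nothing above depends on this section. Its only purpose is to obtain size
$O(n\log n)$, with the same error, when $\F$ has $q<\lambda$ elements. We use a
truncated form of the resolvent test of~\cite{DKTV16}, and the ``Four Russians''
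grouping~\cite{ADKF70} to keep the Prover's cost low.

Let $d=2n+1$ and $e=1+\lceil\log_q(3n+1)\rceil$. Fix an extension $\K$ of $\F$ of
degree $e$, with a power basis; this depends only on $q$ and $n$. Put
$Y(x)=\sum_{i<d}x^iV_i$, so that
\begin{equation}\label{eq:tele}
(I-xA)Y(x)=V_0-x^dV_d.
\end{equation}
\begin{enumerate}
\item Peggy sends $w=V_d$ and the sequence, seen as $s(x)=\sum_{i<d}s[i]x^i$.
\item Victor sends a uniformly sampled $r\in\K$.
\item Peggy sends $y=Y(r)$. Victor checks $(I-rA)y\checks V_0-r^dw$ and
  $U^Ty\checks s(r)$.
\end{enumerate}

\begin{proposition}
If $|\F|=q<\log_2(4n)$, this certificate for $s[0],\dots,s[2n]$ is perfectly
complete and has error at most $1/q$. Its size is $(e+1)n+e$ and it is verifiable
in time $e\mu+2e^2n+O(en)$, where $e\le\log_2n+O(1)$. For large $n$ the Prover's
cost is at most $2W(n)$.
\end{proposition}
\begin{proof}
Completeness follows from~\eqref{eq:tele}. For soundness, the commitment
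determines a polynomial of degree at most $n+d=3n+1$,
\[ D(x)=\det\begin{pmatrix}I-xA&V_0-x^dw\\U^T&s(x)\end{pmatrix}. \]
If Victor accepts, this matrix at $x=r$ has $(y,-1)$ in its kernel, so $D(r)=0$.
Subtract from the last column the combination of the others with coefficients
$Y(x)$. By~\eqref{eq:tele} this gives
\[ D(x)\equiv\det(I-xA)\,\bigl(s(x)-U^TY(x)\bigr)\pmod{x^d}. \]
The first factor has constant term $1$. If a term is wrong, the second is nonzero
of degree less than $d$. Hence $D\ne0$, and the error is at most
$(3n+1)/q^e\le1/q$.

Victor computes $Ay$ in $e\mu$ operations, and multiplies its entries by $r$, an
$\F$-linear map on $\F^e$, in $2e^2n$. He gets $s(r)$ by Horner's rule in $r^e$,
on blocks of $e$ coefficients, at $O(e^2)$ operations per block. This and the
rest of his work cost $O(en)$.

Peggy computes and keeps the $V_i$ and the $s[i]$ in $(1+o(1))W(n)$ operations,
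and the $r^i$ in $O(e^2n)$. Splitting the coordinates of $\K$ into two groups,
she writes $r^i=a_i+b_i$, where $a_i$ and $b_i$ each take at most
$Q=q^{\lceil e/2\rceil}\le q^{3/2}\sqrt{3n+1}=n^{1/2+o(1)}$ values. Then
\[ y=\sum_a a\sum_{i:\,a_i=a}V_i+\sum_b b\sum_{i:\,b_i=b}V_i \]
costs at most $2dn+4enQ=4n^2+o(n^2)$ operations, while $W(n)>6n^2$.
\end{proof}

\section{Determinant, minimal and characteristic polynomials}\label{sec:applis}
The chain {\sc CharPoly}$\prec${\sc Det}$\prec${\sc MinPoly}$\prec${\sc Sequence}
of~\cite[\S6]{DKT15}, which rests on~\cite{Wie86,DK14}, does not depend on how
the sequence is certified. The certificate of Theorem~\ref{thm:main} can
therefore be used in it without change. We do not reprove these reductions, and
they keep their own hypotheses, notably a field large enough for Wiedemann's
random projections and preconditioning.

\begin{thebibliography}{9}

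\bibitem{ADKF70}
V.~L. Arlazarov, E.~A. Dinic, M.~A. Kronrod, and I.~A. Faradzev.
\newblock On economical construction of the transitive closure of a directed
  graph.
\newblock {\em Doklady Akademii Nauk SSSR}, 194(3):487--488, 1970.

\bibitem{BHRRS21}
A.~R. Block, J.~Holmgren, A.~Rosen, R.~D. Rothblum, and P.~Soni.
\newblock Time- and space-efficient arguments from groups of unknown order.
\newblock In {\em CRYPTO 2021}. Springer, 2021. IACR ePrint 2021/358.

\bibitem{DK14}
J.-G. Dumas and E.~Kaltofen.
\newblock Essentially optimal interactive certificates in linear algebra.
\newblock In {\em ISSAC 2014}, pages 146--153. ACM, 2014.

\bibitem{DKT15}
J.-G. Dumas, E.~Kaltofen, and E.~Thom\'e.
\newblock Interactive certificate for the verification of Wiedemann's Krylov
  sequence: application to the certification of the determinant, the minimal
  and the characteristic polynomials of sparse matrices.
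\newblock arXiv:1507.01083, 2015.

\bibitem{DKTV16}
J.-G. Dumas, E.~Kaltofen, E.~Thom\'e, and G.~Villard.
\newblock Linear time interactive certificates for the minimal polynomial and
  the determinant of a sparse matrix.
\newblock In {\em ISSAC 2016}, pages 199--206. ACM, 2016. arXiv:1602.00810.

\bibitem{Fre79}
R.~Freivalds.
\newblock Fast probabilistic algorithms.
\newblock In {\em MFCS 1979}, LNCS 74, pages 57--69. Springer, 1979.

\bibitem{Pie19}
K.~Pietrzak.
\newblock Simple verifiable delay functions.
\newblock In {\em ITCS 2019}, LIPIcs 124, 2019. IACR ePrint 2018/627.

\bibitem{Wie86}
D.~H. Wiedemann.
\newblock Solving sparse linear equations over finite fields.
\newblock {\em IEEE Transactions on Information Theory}, 32(1):54--62, 1986.

\end{thebibliography}
\end{document}
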